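# Divergence Scaling of Fixed-Length, One-to-One Distribution Matching With Bounded Trellis Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-length, one-to-one distribution matcher imitates a memoryless source by the uniform distribution on a codebook. Codebooks whose deterministic trellis has at most $S$ states per position are studied, for a fixed non-uniform target with full support on $k$ letters. The least unnormalized divergence at block length $n$ is shown to be $\frac12\ln n+\Theta(n\lambda(S))+O(1)$, where $\lambda(S)$ measures how well the self-informations of the letters fit into an arithmetic progression. If they fit exactly, the second term has order $n/S^2$, and its coefficient is determined as $S$ and $n/S^2$ tend to infinity. For binary targets the coefficient is $\pi^2p(1-p)/2$. For almost every target, $\lambda(S)=S^{-(2k-2)/(2k-3)+o(1)}$. For these targets it follows that $n^{(2k-3)/(2k-2)+o(1)}$ states are necessary and sufficient for a constant gap to the best unconstrained matcher.

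## I. Introduction

A fixed-length, one-to-one distribution matcher (DM) assigns a distinct word of length $n$ to each of a set of equiprobable messages. Its quality is measured by the informational divergence between its output and a memoryless target.

For binary targets, Schulte and Geiger [1] showed that the least divergence is $\frac12\ln n+O(1)$. A union of type sets is optimal, and constant composition distribution matching (CCDM) [2] is within a constant gap of it. The scaling law and the description of optimal codebooks were later extended to larger alphabets [3], [4] and to some targets with memory [5].

Such codebooks are commonly indexed by enumerative coding [6], [7], which stores one number for each state of a trellis. Both codebooks in [1] have of order $n$ states at a typical position. Several methods reduce the storage: one can round the stored numbers [8], keep only a band of the trellis [9], or quantize the self-informations of the letters to small integer weights [10], [11]. These constructions leave a basic question unanswered. *How many states does the constant gap of [1] require, and what is the least divergence with fewer?*

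The closest converse results that we know assume a conserved running sum. Chien [12] computed the growth rate of sequences whose running sum is bounded. Zhang and Alanwar [13] bounded the probability of any set of trellis width $S$ whose words have the same additive total. Their bound implies a divergence of $\Omega(nS^{-2/(k-1)})$ for constant composition codebooks on $k$ letters. In that setting each state determines a partial sum. An arbitrary codebook has no such property, and for $k\ge3$ and almost every target the best codebooks beat this bound by a power of $S$.

This work answers the question, up to constant factors, for every non-uniform memoryless target on a finite alphabet. The results are stated in Section III. Section IV analyzes band codebooks with quantized weights, which combine the constructions of [9]–[11]. Our main contribution is the converse in Section V, which shows that no other trellis improves their excess divergence by more than a constant factor and an additive constant. Section VI finds the sharp coefficient for lattice targets, which include binary and Maxwell–Boltzmann targets. Section VII evaluates the trade-off for almost every target and for all ternary targets.

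The answer depends on Diophantine approximation of the *logarithms* of the target probabilities. Approximation of the probabilities themselves is known to govern finite-precision source coding [14]. The converse uses a transference theorem of Håstad [15] and adapts the parabolic maximum principle of Krylov and Tso [16], [17], for which Kuo and Trudinger [18] gave a discrete version.

## II. Preliminaries

Logarithms are natural. The alphabet $\mathcal A$ has $k\ge2$ letters, and $d=k-1$. The target $P$ is positive on $\mathcal A$ and is not uniform. Its self-information is $\iota(a)=-\ln P(a)$ and its entropy is $\mathbb H(P)$. The uniform distribution on a set $\mathcal C$ is $U_{\mathcal C}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $P$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

We view functions on $\mathcal A$ as vectors with Euclidean norm $|\cdot|$. Let $E$ be the $d$-dimensional space of vectors whose entries sum to zero. Let $\bar f$ be the orthogonal projection of $f$ onto $E$, and put $\theta=\bar\iota\ne0$.

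Suppose $X^m$ has distribution $Q$ on $\mathcal A^m$. We write $Q(x)$ for the probability of a prefix $x$, and define
$$
J_t=-\ln Q(X^t),\qquad \Lambda_t=\ln\frac{Q(X^t)}{P^t(X^t)}=\sum_{i\le t}\iota(X_i)-J_t,\qquad \delta_t=\mathbb E\,\mathbb D\big(Q(\cdot|X^{t-1})\,\|\,P\big).
$$
The chain rule gives $\mathbb D(Q\|P^m)=\sum_t\delta_t$. For any two distributions $Q,Q'$ we have
$$
\|Q-Q'\|_1\le\sqrt{2\mathbb D(Q\|Q')},\qquad \mathbb E_Q\Big|\ln\frac Q{Q'}\Big|\le\mathbb D(Q\|Q')+\sqrt{2\mathbb D(Q\|Q')}. \tag{1}
$$
The first bound is Pinsker's inequality. The second follows from it and from $Q\ln(Q'/Q)\le Q'-Q$.

The next bound is known [1], [3]. We include a short proof because we need it uniformly in the target.

**Lemma 1 (Cost of the last symbols).** Let $Q=U_{\mathcal C}$ for a nonempty $\mathcal C\subseteq\mathcal A^n$, and let $0\le r\le n$. Then
$$
\sum_{t>n-r}\delta_t\ge\tfrac12\ln(r+1)-C .
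$$
The same $C$ serves for all targets in a neighborhood of $P$.

*Proof.* Given a prefix, the remaining symbols are uniform on a set, so it suffices to take $r=n$. By the Berry–Esseen theorem, $\sum_i\iota(X_i)$ falls into a given unit interval with $P^n$-probability at most $C/\sqrt{n+1}$, uniformly near $P$.

On $\mathcal C$ we have $\Lambda_n=\sum_i\iota(X_i)-\ln|\mathcal C|$ and $Q=e^{\Lambda_n}P^n$. Summing over unit intervals gives $Q(\Lambda_n\le s)\le Ce^s/\sqrt{n+1}$ for every real $s$. Integrating this tail bound gives $\mathbb E\Lambda_n\ge\frac12\ln(n+1)-C$. ∎

**Lemma 2 (Random walk in a band).** Let $Z_t$ be a sum of $t$ iid zero-mean variables with magnitude at most $b$ and variance at least $1/b$. There are $K,c,C>0$, depending only on $b$, such that for $n,W\ge C$ and $|z|\le c\min\{W,\sqrt n\}$,
$$
\Pr\big(|z+Z_t|<W\text{ for all }t\le n,\ |z+Z_n|\le K\big)\ge\frac c{\sqrt n}\,e^{-Cn/W^2}.
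$$

*Proof.* Let $\ell$ be large and $|y|\le2\sqrt\ell$. By the Berry–Esseen theorem we can fix $K$ so that the event $G=\{|Z_\ell-y|\le K\}$ has probability at least $2/\sqrt\ell$. The same theorem shows that, given either half of the increments, $G$ has probability at most $C/\sqrt\ell$.

Suppose $G$ occurs and $\max_{t\le\ell}|Z_t|>A\sqrt\ell$. Then some partial sum of the first half, or of the reversed second half, exceeds $(A-3)\sqrt\ell$ in magnitude. By Kolmogorov's inequality, this happens together with $G$ with probability at most $C(A-3)^{-2}/\sqrt\ell$. For a large constant $A$ we therefore have
$$
\Pr\Big(\max_{t\le\ell}|Z_t|\le A\sqrt\ell,\ |Z_\ell-y|\le K\Big)\ge1/\sqrt\ell. \tag{2}
$$

Put $m=\lfloor\min\{n,W^2/(2+2A)^2\}\rfloor$. Split the $n$ steps into at most $1+Cn/W^2$ blocks with lengths in $[m,2m)$. The interval $I=[-\sqrt m,\sqrt m]$ contains $z$, and it contains $c\sqrt m$ disjoint intervals of radius $K$. By (2), a block that starts in $I$ stays in $(-W,W)$ and ends in $I$ with probability at least $c$. The last block stays in $(-W,W)$ and ends in $[-K,K]$ with probability at least $1/\sqrt n$. Multiplying these bounds proves the lemma. ∎

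**Lemma 3 (Transference, Håstad [15]).** Let $L$ be a full-rank lattice in a $d$-dimensional Euclidean space, and let $z\notin L$. The dual lattice contains a vector $v\ne0$ with
$$
\operatorname{dist}(\langle z,v\rangle,\mathbb Z)\ge\frac{\|v\|\operatorname{dist}(z,L)}{6d^2+1}.
$$

## III. Distribution Matching With Bounded Width

A one-to-one DM with equiprobable messages and codebook $\mathcal C\subseteq\mathcal A^n$ has output distribution $U_{\mathcal C}$. For a prefix $x$, let
$$
\mathcal C_x=\{y:xy\in\mathcal C\},\qquad N(x)=|\mathcal C_x|,
$$
so that $U_{\mathcal C}(x)=N(x)/|\mathcal C|$.

The *width* of $\mathcal C$ is the maximum over $t$ of the number of distinct nonempty sets $\mathcal C_x$ with $x\in\mathcal A^t$. Equivalently, it is the least number of states per position in a deterministic, possibly time-varying trellis for $\mathcal C$. An enumerative encoder stores one count $N(x)$ per state. We study
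$$
D^*(n,S)=\min\big\{\mathbb D(U_{\mathcal C}\|P^n):\ \emptyset\ne\mathcal C\subseteq\mathcal A^n\text{ has width at most }S\big\}.
$$

Our main converse needs only a weaker property. We say that $\mathcal C$ has a *table of height $S$* if there are sets $\mathcal T_1,\dots,\mathcal T_n$, of at most $S$ numbers each, such that every $x\in\mathcal A^{t-1}$ has at most one extension $xa$ with $N(xa)\notin\mathcal T_t\cup\{0\}$. Width at most $S$ implies a table of height $S$. Both properties pass from $\mathcal C$ to each nonempty $\mathcal C_x$.

The weaker property covers bounded-precision enumerative coding [8] on $S$ states, in which a stored integer may be smaller than the sum of the integers of its successors. By induction, the residual indices that reach a prefix form an initial segment of the nonnegative integers. Hence every successor in use, except possibly the last, receives exactly its stored number of indices.

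The trade-off is governed by
$$
\lambda(S)=\inf_{\eta>0,\ w\in\mathbb Z^{\mathcal A}}\Big\{|\theta-\eta\bar w|^2+\frac1{(\eta S)^2}\Big\}. \tag{3}
$$
The first term is the cost of rounding the self-informations to a grid with spacing $\eta$. The second is the cost of keeping their running sum within $S$ grid points. We have
$$
c/S^2\le\lambda(S)\le C/S. \tag{4}
$$
For the upper bound, take $\eta=S^{-1/2}$ and round $\iota/\eta$. For the lower bound, note that $|\theta-\eta\bar w|<|\theta|/2$ forces $\bar w\neq0$. Then $|\bar w|\ge1/\sqrt2$, and so $\eta\le3|\theta|$.

**Theorem 1.** There are $c,C>0$, depending only on $P$, such that for all $n,S\ge1$,
$$
\tfrac12\ln n+c\,n\lambda(S)-C\ \le\ D^*(n,S)\ \le\ \tfrac12\ln n+C\,n\lambda(S)+C.
$$
The lower bound holds for every codebook with a table of height $S$. The upper bound is met by a codebook whose size is a power of two.

In particular, a sequence of widths $S_n$ permits a bounded gap to the unconstrained optimum if and only if $n\lambda(S_n)$ is bounded.

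We call $P$ a *lattice target* if $\iota=\iota_0+hw$, where $\iota_0$ is a constant, $h>0$, and $w$ is an integer vector whose differences $w(a)-w(b)$ have greatest common divisor one. In this case we put
$$
\sigma^2=\operatorname{Var}_P(w),\qquad\kappa=\pi^2\sigma^2/2 .
$$

**Theorem 2.** Let $P$ be a lattice target. For every $\gamma>0$ there is a constant $C_\gamma$, depending on $P$ and $\gamma$, such that for all $n\ge1$ and $S\ge C_\gamma$,
$$
\Big|D^*(n,S)-\tfrac12\ln n-\kappa\frac n{S^2}\Big|\le\gamma\frac n{S^2}+C_\gamma .
$$

A binary target with $P(1)=p\neq\frac12$ has $\kappa=\pi^2p(1-p)/2$. A Maxwell–Boltzmann target on the amplitudes $1,3,\dots,2k-1$ has $w(a)=(a^2-1)/8$, and so $\kappa=\pi^2\operatorname{Var}_P(X^2)/128$.

**Theorem 3.**

(a) For a lattice target, $\lambda(S)\asymp S^{-2}$.

(b) For Lebesgue-almost every $P$ on $k$ letters, $\lambda(S)=S^{-(2k-2)/(2k-3)+o(1)}$.

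(c) Let $P$ be a non-lattice target on $\{0,1,2\}$, and let $\mu\in[2,\infty]$ be the irrationality exponent of $(\iota(2)-\iota(0))/(\iota(1)-\iota(0))$. Then
$$
\liminf_{S\to\infty}\frac{-\ln\lambda(S)}{\ln S}=\frac{2\mu}{2\mu-1},\qquad\limsup_{S\to\infty}\frac{-\ln\lambda(S)}{\ln S}=\frac{2\mu}{\mu+1},
$$
where the right-hand sides are $1$ and $2$ if $\mu=\infty$.

Thus the constant gap of [1] requires $\Theta(\sqrt n)$ states for a binary target, and $n^{3/4+o(1)}$ states for almost every ternary target. For the target $(\frac16,\frac13,\frac12)$, the two limits in (c) agree if and only if $\log_23$ has irrationality exponent two.

## IV. Analysis of Band Codebooks

Fix $\eta>0$ and $w\in\mathbb Z^{\mathcal A}$, and let $\tilde P(a)\propto e^{-\eta w(a)}$. Define
$$
Z_t=-\sum_{i\le t}\ln\tilde P(x_i)-t\,\mathbb H(\tilde P),\qquad
\mathcal B=\{x^n:\ |Z_t|<W\text{ for all }t\le n,\ |Z_n|\le K\},
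$$
where $K$ comes from Lemma 2.

**Lemma 4.** If $W\le\eta S/2$, then $\mathcal B$ has width at most $S$. Every nonempty $\mathcal C\subseteq\mathcal B$ with $|\mathcal C|\ge|\mathcal B|/2$ satisfies
$$
\mathbb D(U_{\mathcal C}\|\tilde P^n)\le-\ln\tilde P^n(\mathcal B)+2K+\ln2 .
$$

*Proof.* A nonempty set $\mathcal B_x$ is determined by the length $t$ of $x$ and by $Z_t$. For fixed $t$, the value $Z_t$ lies in one coset of $\eta\mathbb Z$, which has at most $S$ points in $(-W,W)$.

On $\mathcal B$, the value $-\ln\tilde P^n(x^n)$ is within $K$ of $n\mathbb H(\tilde P)$. Hence $|\mathcal B|\ge\tilde P^n(\mathcal B)e^{n\mathbb H(\tilde P)-K}$, while the divergence is at most $n\mathbb H(\tilde P)+K-\ln|\mathcal C|$. ∎

*Proof of the upper bound in Theorem 1.* Write $\lambda=\lambda(S)$. A single codeword has width one and divergence at most $Cn$. We may therefore assume that $n$ is large and $\lambda$ is small. By (4), this gives $S\ge2$.

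Choose $\eta,w$ for which the expression in (3) is at most $2\lambda$, and put $W=\eta(S-1)/2\ge(32\lambda)^{-1/2}$. The function $g=\ln(\tilde P/P)$ differs from $\iota-\eta w$ by a constant, and $\min g\le0\le\max g$. Since also $\langle P,g\rangle\le0$, we obtain
$$
\max_a|g(a)|\le2\sqrt\lambda,\qquad\langle\tilde P,g\rangle\le\langle\tilde P-P,g\rangle\le C\lambda. \tag{5}
$$
In particular, $\tilde P$ is close to $P$. Lemmas 1 and 2 thus apply to $\tilde P$ with constants that depend only on $P$.

Let $\mathcal C$ consist of the first $2^{\lfloor\log_2|\mathcal B|\rfloor}$ words of $\mathcal B$ in lexicographic order. This truncation adds at most one state per position, namely for the prefix of the last word kept. So $\mathcal C$ has width at most $S$. Define $\tilde\delta_t$ as $\delta_t$, with $Q=U_{\mathcal C}$ and with $\tilde P$ in place of $P$. Lemmas 2 and 4 give
$$
\sum_t\tilde\delta_t\le\tfrac12\ln n+C(1+n\lambda). \tag{6}
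$$
By (1) and (5),
$$
\mathbb D(U_{\mathcal C}\|P^n)=\sum_t\tilde\delta_t+\sum_t\mathbb E\,g(X_t)\le\sum_t\tilde\delta_t+Cn\lambda+C\sqrt\lambda\sum_t\sqrt{\tilde\delta_t}. \tag{7}
$$

To bound the last sum, let $2^i\le n$ and consider the positions $t$ with $2^i\le n-t+1<2^{i+1}$. There are at most $2^i$ of them, and they precede the last $2^i-1$ positions. By Lemma 1 and (6), their values $\tilde\delta_t$ sum to at most $\frac12\ln(n/2^i)+C(1+n\lambda)$. Applying the Cauchy–Schwarz inequality to each group gives
$$
\sum_t\sqrt{\tilde\delta_t}\le\sum_{i:\,2^i\le n}\sqrt{2^i\big(\tfrac12\ln(n/2^i)+C(1+n\lambda)\big)}\le C\sqrt{n(1+n\lambda)} .
$$
The last term in (7) is therefore at most $C(1+n\lambda)$, and (6) completes the proof. ∎

## V. A Lower Bound for Arbitrary Codebooks

We show that every stretch of about $1/\lambda(S)$ symbols costs one nat. Otherwise, the letter counts would resemble a random walk in $d$ dimensions. A short table would confine a slightly perturbed copy of this walk to a sparse set of points, which the following lemma rules out. Its proof adapts the convexity argument of [16]–[18] to a tree.

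**Lemma 5 (Occupation bound).** Let $X^m\sim Q$. Assign a point $Y(x)\in E$ to each prefix $x$ of positive probability, with $Y(\emptyset)=0$. For $x$ of length less than $m$, put
$$
b(x)=\sum_aQ(a|x)Y(xa)-Y(x).
$$
Let $\mathcal M$ be a set of such prefixes, and let $\rho>0$. Suppose that every $x\in\mathcal M$ satisfies
$$
\min_aQ(a|x)\ge\rho,\qquad\max_a|\langle p,Y(xa)-Y(x)\rangle|\ge\rho|p|\quad\text{for all }p\in E. \tag{8}
$$
Let $M$ be the number of distinct pairs $(t,Y(x))$ with $x\in\mathcal M\cap\mathcal A^t$. Then, for every $r>0$,
$$
\sum_{t<m}Q(X^t\in\mathcal M)\le r\Big(\mathbb E|Y(X^m)|+\sum_{t<m}\mathbb E|b(X^t)|\Big)+\frac M{(\rho^2r)^d}.
$$

*Proof.* Put $u(x)=-r|Y(x)|$ for $x$ of length $m$. For shorter $x$, put
$$
u(x)=\mathbf 1_{\mathcal M}(x)-r|b(x)|+\sum_aQ(a|x)u(xa).
$$
The claim is that $u(\emptyset)\le M(\rho^2r)^{-d}$.

For $p\in E$ with $|p|\le r$, let $F_p(x)=u(x)-\langle p,Y(x)\rangle$. Then
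$$
\sum_aQ(a|x)\big(F_p(x)-F_p(xa)\big)=\mathbf 1_{\mathcal M}(x)-r|b(x)|+\langle p,b(x)\rangle\le\mathbf 1_{\mathcal M}(x). \tag{9}
$$
Let $\Psi_t(p)$ be the maximum of $F_p$ over prefixes of length at least $t$. We have $\Psi_0(p)\ge u(\emptyset)$ and $\Psi_m(p)\le0$. By (9), we also have $0\le\Psi_t(p)-\Psi_{t+1}(p)\le1$.

For each of the $M$ pairs, fix one prefix in $\mathcal M$ that has this pair and has the largest value of $u$. Call it a *representative*. Suppose $\Psi_t(p)>\Psi_{t+1}(p)$. By (9), the maximum $\Psi_t(p)$ is attained in $\mathcal M\cap\mathcal A^t$, and hence at a representative $x$ of length $t$. All the differences in (9) are then nonnegative, so
$$
0\le F_p(x)-F_p(xa)\le1/\rho\quad\text{for all }a. \tag{10}
$$
Summing $\Psi_t(p)-\Psi_{t+1}(p)$ over $t$ shows that $u(\emptyset)$ is at most the number of representatives that satisfy (10).

If $p$ and $p'$ satisfy (10) for the same $x$, then $|\langle p-p',Y(xa)-Y(x)\rangle|\le1/\rho$ for all $a$. By (8), this gives $|p-p'|\le\rho^{-2}$. Each representative therefore satisfies (10) on at most a fraction $(\rho^2r)^{-d}$ of the ball $|p|\le r$. Averaging over this ball proves the claim. ∎

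The next lemma supplies the direction of the perturbation. It is a change of type that changes the self-information by an amount that is small, but not too small relative to the size of the change.

**Lemma 6.** Let $\lambda=\lambda(S)$. There is a nonzero $v\in\mathbb Z^{\mathcal A}\cap E$ with
$$
c\sqrt\lambda\,|v|\le\langle\iota,v\rangle\le\frac C{S\sqrt\lambda}.
$$

*Proof.* Put $\epsilon=\sqrt\lambda/2$ and $s=\epsilon S$. Equip $E$ with the Euclidean norm $\|v\|^2=\langle\theta,v\rangle^2+\epsilon^2|v|^2$, and let $\|\cdot\|_*$ be the dual norm. By the Riesz representation theorem, every $y\in E$ can be written as $y=u\theta+z$ with $u^2+|z|^2/\epsilon^2=\|y\|_*^2$. The lattice $L=\{\bar w:w\in\mathbb Z^{\mathcal A}\}$ has dual $\mathbb Z^{\mathcal A}\cap E$ under the pairing $\langle\cdot,\cdot\rangle$.

Suppose that $\|\bar w-s\theta\|_*\le s/2$ for some $w$. Then $\bar w=(s+u)\theta+z$ with $|u|\le s/2$ and $|z|\le\epsilon s/2$. The choice $\eta=1/(s+u)$ gives $|\theta-\eta\bar w|\le\epsilon$ and $1/(\eta S)\le3\epsilon/2$. By (3) we would have $\lambda\le13\lambda/16$, which is impossible.

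So $s\theta$ has $\|\cdot\|_*$-distance more than $s/2$ from $L$. With $\Gamma=6d^2+1$, Lemma 3 yields a nonzero $v\in\mathbb Z^{\mathcal A}\cap E$ such that
$$
\frac{s\|v\|}{2\Gamma}\le\operatorname{dist}(s\langle\theta,v\rangle,\mathbb Z)\le\min\big\{\tfrac12,\ s|\langle\theta,v\rangle|\big\}.
$$
It follows that $\epsilon|v|/(2\Gamma)\le|\langle\theta,v\rangle|\le\|v\|\le\Gamma/s$. Finally, $\langle\theta,v\rangle=\langle\iota,v\rangle$, and we may change the sign of $v$. ∎

**Lemma 7 (Cost of a window).** There is a constant $C_1$, depending only on $P$, with the following property. If $\mathcal C\subseteq\mathcal A^n$ has a table of height $S$ and $n\ge m:=\lceil C_1/\lambda(S)\rceil$, then $Q=U_{\mathcal C}$ satisfies $\delta_1+\dots+\delta_m>1$.

*Proof.* Suppose that $\sum_{t\le m}\delta_t\le1$. We take $C_1$ large; no other constant in this proof depends on it. Write $\lambda=\lambda(S)$, take $v$ from Lemma 6, and put $\omega=\langle\iota,v\rangle$ and $\hat v=v/\omega$. Lemma 6 and (4) give
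$$
|\hat v|\le C/\sqrt\lambda\le\sqrt m,\qquad S\omega\le C/\sqrt\lambda\le C\sqrt{m/C_1},\qquad\omega\le C_0, \tag{11}
$$
where $C_0$ depends only on $P$. Let $\nu(x)$ be the vector of letter counts of $x$. We apply Lemma 5 to
$$
Y(X^t)=\nu(X^t)-tP-\Lambda_t\hat v .
$$

*Step 1: Drift and size.* We have $b(x)=Q(\cdot|x)-P-\mathbb D(Q(\cdot|x)\|P)\,\hat v$. Moreover, $\nu(X^t)-\sum_{i\le t}Q(\cdot|X^{i-1})$ is a martingale whose increments have second moment at most one. By (1), (11) and the Cauchy–Schwarz inequality,
$$
\sum_{t<m}\mathbb E|b(X^t)|\le\sqrt{2m}+\sqrt m\le3\sqrt m, \tag{12}
$$
$$
\mathbb E|Y(X^t)|\le\sqrt m+\sqrt{2m}+(1+\sqrt2)\sqrt m\le5\sqrt m\qquad(t\le m). \tag{13}
$$

*Step 2: The set $\mathcal M$.* Call $x$ *regular* if, for all $a$,
$$
\Big|\ln\frac{Q(a|x)}{P(a)}\Big|\le\min\Big\{\ln2,\ \frac1{2\sqrt k\,|\hat v|}\Big\}.
$$
The right-hand side is at least $c\sqrt\lambda$. By Pinsker's inequality, an irregular prefix has $\mathbb D(Q(\cdot|x)\|P)\ge c\lambda$. Hence
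$$
\sum_{t<m}Q(X^t\text{ is irregular})\le C/\lambda\le Cm/C_1. \tag{14}
$$

For regular $x$ and $p\in E$, we have
$$
\langle p,Y(xa)-Y(x)\rangle=p(a)-\langle p,P\rangle-\langle p,\hat v\rangle\ln\frac{Q(a|x)}{P(a)} .
$$
Since $p$ is orthogonal to the constants, $\max_a|p(a)-\langle p,P\rangle|\ge|p|/\sqrt k$. The last term has magnitude at most $|p|/(2\sqrt k)$. Thus regular prefixes satisfy (8) with $\rho=\frac12\min_aP(a)$.

Put $R=20/\rho$. Let $\mathcal M$ consist of the regular prefixes $x$, of lengths $1\le t<m$, with $N(x)\in\mathcal T_t$ and $|Y(x)|\le R\sqrt m$. If $X^{t-1}$ is regular, then all of its $k\ge2$ extensions have nonzero counts. So $N(X^t)\in\mathcal T_t$ has conditional probability at least $\rho$. By (13), (14) and Markov's inequality, for large $C_1$,
$$
\sum_{t<m}Q(X^t\in\mathcal M)\ge\rho(m-1)-\frac{Cm}{C_1}-\frac{5m}R\ge\frac{\rho m}2. \tag{15}
$$

*Step 3: Counting points.* Fix $t$ and a positive entry of $\mathcal T_t$. All prefixes of length $t$ with this count have the same value $J$ of $J_t$. For them $Y(x)=\Phi(\nu(x))$, where
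$$
\Phi(\nu)=\nu-tP-\big(\langle\iota,\nu\rangle-J\big)\hat v
$$
is defined on all integer vectors with sum $t$.

Adding $v$ to $\nu$ leaves $\Phi(\nu)$ unchanged and increases $\langle\iota,\nu\rangle$ by $\omega$. Hence each value of $\Phi$ with norm at most $R\sqrt m$ has at least $C_0/\omega$ preimages in the set
$$
\big\{\nu:\ |\langle\iota,\nu\rangle-J|\le C_0,\ \ |\nu-tP|\le(R+C_0)\sqrt m\big\}.
$$
This set has at most $Cm^{(d-1)/2}$ elements. Indeed, choose two letters with different self-informations. Each of the other $d-1$ coordinates has at most $C\sqrt m$ possible values, and fixing them leaves at most $C$ choices for the remaining two.

So $\Phi$ has at most $C\omega m^{(d-1)/2}$ values of norm at most $R\sqrt m$. Summing over $t$ and over the table entries, and using (11), gives
$$
M\le mS\cdot C\omega m^{(d-1)/2}\le Cm^{1+d/2}/\sqrt{C_1}. \tag{16}
$$

*Step 4: Contradiction.* Apply Lemma 5 with $r=\rho\sqrt m/32$. By (12), (13), (15) and (16),
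$$
\frac{\rho m}2\le\frac{\rho m}4+\frac{Cm}{\sqrt{C_1}} .
$$
This is false for large $C_1$. ∎

*Proof of the lower bound in Theorem 1.* The first $\lfloor n/2\rfloor$ positions contain $\lfloor n/(2m)\rfloor\ge cn\lambda(S)-1$ disjoint windows of length $m$. Given the prefix $x$ that precedes a window, the remaining symbols are uniform on $\mathcal C_x$, which has a table of height $S$. By Lemma 7, each window contributes at least one to $\sum_t\delta_t$. By Lemma 1, the last $\lceil n/2\rceil$ positions contribute at least $\frac12\ln n-C$. ∎

## VI. The Sharp Coefficient for Lattice Targets

Throughout this section, $\iota=\iota_0+hw$ as in Section III.

*Proof of the upper bound in Theorem 2.* Use the band codebook with $\eta=h$ and $W=hS/2$, so that $\tilde P=P$. Let $B$ be a Brownian motion with variance $\sigma^2$ per unit time, and let $\epsilon>0$ be small. The eigenfunction expansion of the heat kernel on an interval gives, as $T\to\infty$,
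$$
\Pr\Big(\max_{s\le T}|B_s|<\tfrac12-\epsilon,\ 0<B_T<\epsilon\Big)=\exp\Big(-\frac{\kappa T}{(1-2\epsilon)^2}+o(T)\Big).
$$
Fix $\epsilon$ small and then $T\ge1$ large, so that this probability exceeds $e^{-(\kappa+\gamma)T}$. Put $m=\lceil TS^2\rceil$ and $I=[-\epsilon hS,\epsilon hS]$.

Apply Donsker's theorem to the above event and to its mirror image. For large $S$, a block of $m$ steps that starts anywhere in $I$ then stays in $(-W,W)$ and ends in $I$ with probability at least $e^{-(\kappa+\gamma)T}$.

If $n\ge m$, use such blocks until the number of remaining steps lies in $[m,2m)$. Lemma 2 applies to the remaining steps because $\epsilon$ is small. We obtain
$$
-\ln P^n(\mathcal B)\le(\kappa+\gamma)n/S^2+\tfrac12\ln n+C_\gamma,
$$
and Lemma 4 gives the result. If $n<m$, the result follows from Theorem 1 and $\lambda(S)\le(hS)^{-2}$. ∎

For the converse, put $V_t=\sum_{i\le t}w(X_i)$. If $V_n$ is constant on the codebook, then $V_t$ takes at most $S$ values, and an operator norm bound applies as in [13]. In general $V_t$ can take many more values. We therefore replace confinement to $S$ values by a penalty for leaving them. Below, $\|\cdot\|$ is the norm of $\ell^2(\mathbb Z)$.

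**Lemma 8.** For every $\gamma\in(0,1)$ there is a $\beta>0$ such that the following holds for each sufficiently small $\tau>0$ and all sufficiently large $S$. Let $j=\lceil\tau S^2\rceil$, and let $\Pi$ be convolution with the law of $V_j$ under $P^j$. Then, for all $G\subset\mathbb Z$ with $|G|\le S$ and all $f\in\ell^2(\mathbb Z)$,
$$
\big\|\Pi\big(e^{-\beta\tau\mathbf 1_{G^c}}f\big)\big\|\le e^{-(1-\gamma)\kappa\tau}\|f\| .
$$

*Proof.* Let $\varphi$ be the characteristic function of $w$ under $P$. Since $w$ has span one, $|\varphi(u)|^2\le e^{-c_0u^2}$ on $[-\pi,\pi]$ for some $c_0>0$. Also $|\varphi(u)|^2=e^{-(1+o(1))\sigma^2u^2}$ as $u\to0$. Take $\epsilon>0$ small in terms of $\gamma$, and put $\beta=2\kappa/\epsilon^2$ and $\Omega^2=4\kappa/(c_0\epsilon^2)$.

Let $g=e^{-\beta\tau\mathbf 1_{G^c}}f$, and normalize so that $\|g\|=1\le\|f\|$. Write $g=g_0+g_1$, where $g_0$ contains the frequencies $|u|\le\Omega/S$ and $g_1$ contains the others.

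*Case 1: $\|g\mathbf 1_{G^c}\|\ge\epsilon$.* For small $\tau$ we have $\|f\|^2\ge1+2\beta\tau\epsilon^2=1+4\kappa\tau\ge e^{2\kappa\tau}$, while $\|\Pi g\|\le1$.

*Case 2: $\|g_1\|\ge\epsilon$.* For $|u|>\Omega/S$ and small $\tau$, we have $|\varphi(u)|^{2j}\le e^{-c_0\tau\Omega^2}\le1-2\kappa\tau/\epsilon^2$. Hence $\|\Pi g\|^2\le1-2\kappa\tau$.

*Case 3: Neither holds.* Then $\|g_0\mathbf 1_{G^c}\|\le2\epsilon$ and $\|g_0\mathbf 1_G\|\ge1-2\epsilon$. So the function $\tilde g=(|g_0|-\sqrt{\epsilon/S})_+$ has norm at least $1-2\epsilon-\sqrt\epsilon$, and its support has $\ell\le(1+4\epsilon)S$ points.

Let $\nabla$ denote the forward difference. The discrete Wirtinger inequality, applied to each maximal interval of the support, gives
$$
\|\nabla g_0\|^2\ge\|\nabla\tilde g\|^2\ge4\sin^2\Big(\frac\pi{2\ell+2}\Big)\|\tilde g\|^2\ge\Big(1-\frac\gamma2\Big)\frac{\pi^2}{S^2}
$$
for small $\epsilon$ and large $S$. For $|u|\le\Omega/S$, small $\tau$ and large $S$, we also have
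$$
1-|\varphi(u)|^{2j}\ge(1-\gamma/2)\,\tau\sigma^2S^2|1-e^{iu}|^2 .
$$
Parseval's identity now gives $1-\|\Pi g\|^2\ge(1-\gamma/2)^2\tau\sigma^2\pi^2\ge2(1-\gamma)\kappa\tau$.

The claimed bound follows in each case. ∎

**Lemma 9.** For every $\gamma\in(0,\frac13)$ there is a $T$ with the following property. For all large $S$ there is a positive integer $m\le2TS^2$ such that every codebook of width at most $S$ and length at least $m$ satisfies
$$
\delta_1+\dots+\delta_m\ge(1-3\gamma)\kappa m/S^2 .
$$

*Proof.* Take $\beta$, $\tau\le1$ and $j$ as in Lemma 8. Let $L$ be an integer with $T:=L\tau\ge1$, and put $m=Lj$. Here $o(1)$ refers to $S\to\infty$ with $\tau$ and $L$ fixed, uniformly over codebooks. Let $\Delta_r$ be the sum of $\delta_t$ over the $r$th block of $j$ positions, and let $\Delta=\sum_{r\le L}\Delta_r$. Since $m/S^2\to T$, we may assume that $\Delta\le\kappa T$.

We first find deterministic sets $G_r\subset\mathbb Z$ with $|G_r|\le S$ and
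$$
Q(V_{rj}\notin G_r)\le C\sqrt{\Delta_r}+o(1). \tag{17}
$$
Let $t=rj$. The variable $J_t=t\iota_0+hV_t-\Lambda_t$ takes at most $S$ values. Hence so does $V_t+\lfloor\vartheta-\Lambda_t/h\rfloor$, for every fixed $\vartheta\in[0,1)$. Put $\zeta=\lfloor\vartheta-\Lambda_{t-j}/h\rfloor$, which is a function of $X^{t-j}$. For uniformly random $\vartheta$, the two integer parts differ with probability at most $|\Lambda_t-\Lambda_{t-j}|/h$. By (1), some $\vartheta$ and some set $G_r$ of at most $S$ integers therefore satisfy
$$
Q(V_t+\zeta\notin G_r)\le(\Delta_r+\sqrt{2\Delta_r})/h .
$$

It remains to remove $\zeta$. Replace the last $j$ letters of $X^t$ by independent letters drawn from $P$. This changes every probability by at most $\sqrt{\Delta_r/2}$. After the replacement, $V_t-V_{t-j}$ is independent of $X^{t-j}$. By the local limit theorem, a unit shift changes its law by $o(1)$ in total variation. Removing $\zeta$ thus costs $\mathbb E|\zeta|\cdot o(1)$, and $\mathbb E|\zeta|$ is bounded by (1) and $\Delta\le\kappa T$. Undoing the replacement proves (17) when $\Delta_r\le1$. For $\Delta_r>1$, (17) is trivial.

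Let $F$ be the number of indices $1\le r<L$ with $V_{rj}\notin G_r$. By (17) and the Cauchy–Schwarz inequality,
$$
\beta\tau\,\mathbb E_QF\le C\beta\tau\sqrt{L\Delta}+o(1)\le C\beta\sqrt\tau\,T+o(1). \tag{18}
$$

Next, let $f_1$ be the law of $V_j$ under $P^j$, and let $f_{r+1}=\Pi(e^{-\beta\tau\mathbf 1_{G_r^c}}f_r)$. Then $\mathbb E_{P^m}e^{-\beta\tau F}=\sum_yf_L(y)$, and $\|f_1\|^2\le\max f_1\le C/(\sqrt\tau S)$. The function $f_L$ is dominated by the law of $V_m$ under $P^m$. By Hoeffding's inequality, its mass outside some interval of $CTS$ integers is at most $e^{-\kappa T}$. The Cauchy–Schwarz inequality and Lemma 8 give
$$
\mathbb E_{P^m}e^{-\beta\tau F}\le e^{-\kappa T}+\sqrt{CTS}\,\|f_L\|\le C\sqrt T\,\tau^{-1/4}e^{-(1-\gamma)\kappa T}. \tag{19}
$$

The Donsker–Varadhan inequality states that $\Delta\ge-\beta\tau\,\mathbb E_QF-\ln\mathbb E_{P^m}e^{-\beta\tau F}$. With (18) and (19), we obtain
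$$
\Delta\ge(1-\gamma)\kappa T-C\beta\sqrt\tau\,T-\ln\big(C\sqrt T\,\tau^{-1/4}\big)-o(1).
$$
Choose first $\tau$ small, then $L$ large, and then $S$ large. This gives $\Delta\ge(1-2\gamma)\kappa T\ge(1-3\gamma)\kappa m/S^2$. ∎

*Proof of the lower bound in Theorem 2.* By Lemma 1, the last $\lceil\gamma n\rceil$ positions contribute at least $\frac12\ln n-C_\gamma$. Cover all but fewer than $m$ of the other positions by disjoint windows of length $m$. Apply Lemma 9 to each window, conditioned on the preceding prefix. Together the windows contribute at least
$$
(1-3\gamma)\kappa\,\frac{(1-\gamma)n-m-1}{S^2}\ge(1-4\gamma)\kappa\frac n{S^2}-C_\gamma .
$$
Rescaling $\gamma$ completes the proof. ∎

## VII. Dependence on the Target

*Proof of Theorem 3.* Part (a) follows from (4) and the choice $\eta=h$. It includes the case $k=2$ of part (b).

Now let $k\ge3$. Label the letters $0,\dots,d$ so that $\iota(0)\ne\iota(1)$. For positive integers $q$, define
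$$
e(q)=\frac1q\max_{2\le i\le d}\operatorname{dist}(q\alpha_i,\mathbb Z),\qquad\text{where }\alpha_i=\frac{\iota(i)-\iota(0)}{\iota(1)-\iota(0)} .
$$
We claim that
$$
\sqrt{\lambda(S)}\asymp\min_{q\ge1}\max\{e(q),\,q/S\}. \tag{20}
$$

For the upper bound, take $\eta=|\iota(1)-\iota(0)|/q$ and round $(\iota-\iota(0))/\eta$ to integers. For the lower bound we may assume that $S$ is large, so that $\lambda=\lambda(S)$ is small. Choose $\eta,w$ for which the expression in (3) is at most $2\lambda$. Then $\eta(w(i)-w(0))$ is within $2\sqrt\lambda$ of $\iota(i)-\iota(0)$ for every $i$. Hence $q=|w(1)-w(0)|$ satisfies $\eta q\asymp1$, $e(q)\le C\sqrt\lambda$ and $q/S\le C\sqrt\lambda$. This proves (20).

*Part (b).* Put $r=k-2$. The map $P\mapsto(\iota(i)-\iota(0))_{i=1}^d$ is a diffeomorphism onto $\mathbb R^d$. So a null set of vectors $\alpha\in\mathbb R^r$ corresponds to a null set of targets. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies, for each $\epsilon>0$,
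$$
qe(q)\ge c_\epsilon\,q^{-1/r-\epsilon}\quad\text{for all }q\geq1. \tag{21}
$$
The minimum in (20) is then at least $S^{-(r+1)/(2r+1)-o(1)}$.

Conversely, let $q^*=S^{r/(2r+1)}$. Dirichlet's theorem gives a $q\le q^*$ with $qe(q)\le C(q^*)^{-1/r}$. By (21), this $q$ is at least $(q^*)^{1-o(1)}$. The minimum in (20) is therefore at most $S^{-(r+1)/(2r+1)+o(1)}$. Squaring proves (b).

*Part (c).* The number $\alpha=\alpha_2$ is irrational. Its convergents $p_i/q_i$ satisfy
$$
\frac1{2q_iq_{i+1}}<\Big|\alpha-\frac{p_i}{q_i}\Big|<\frac1{q_iq_{i+1}},
$$
and the ratios $s_i=\ln q_{i+1}/\ln q_i$ satisfy $\limsup_i s_i=\mu-1$.

Every $q\ge1$ lies in some interval $(q_i/2,q_{i+1}/2]$. A fraction with denominator $q$ then either equals $p_i/q_i$ or differs from it by at least $2/(q_iq_{i+1})$. In both cases its distance from $\alpha$ is at least $1/(2q_iq_{i+1})$. Thus (20) becomes
$$
\sqrt{\lambda(S)}\asymp\psi(S):=\min_i\max\Big\{\frac1{q_iq_{i+1}},\ \frac{q_i}S\Big\}.
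$$
We have $\psi(S)=1/(q_iq_{i+1})$ on $[q_i^2q_{i+1},\,q_iq_{i+1}^2]$, and $\psi(S)=q_{i+1}/S$ on $[q_iq_{i+1}^2,\,q_{i+1}^2q_{i+2}]$. The ratio $-2\ln\psi(S)/\ln S$ decreases on the first interval and increases on the second. At the two ends of the first interval it equals
$$
\frac{2(1+s_i)}{2+s_i}\qquad\text{and}\qquad\frac{2(1+s_i)}{1+2s_i}.
$$
The former increases in $s_i$ and the latter decreases in $s_i$. Their upper and lower limits are therefore $2\mu/(\mu+1)$ and $2\mu/(2\mu-1)$, respectively. ∎

## VIII. Conclusion and Outlook

For every fixed non-uniform memoryless target on a finite alphabet, limiting a one-to-one DM to $S$ deterministic trellis states per position adds $\Theta(n\lambda(S))+O(1)$ to the unavoidable divergence $\frac12\ln n$. Band codebooks with well-chosen integer weights attain this order. For lattice targets they also attain the sharp coefficient. For almost every target on at least three letters, the constant gap requires more than $\sqrt n$ states by a power of $n$.

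We have not determined the constant factor for non-lattice targets, where a grid whose spacing varies across the band may help. Our bounds also do not limit the storage of encoders that compute their counts during encoding, such as arithmetic coding implementations of CCDM. The corresponding trade-offs for nondeterministic trellises and for the tree-structured tables of shell mapping remain to be found.
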